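# EXACT PARAMETER CONDITIONS FOR AN ITERATION OF TWO NONEXPANSIVE MAPPINGS: STRONG CONVERGENCE UNDER CONDITION (B), AND WEAK CONVERGENCE FOR MONOTONE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process $x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nS((1-\beta_n)x_n+\beta_nTx_n)$ for two nonexpansive mappings with a common fixed point in a uniformly convex Banach space. For arbitrary parameters in $[0,1]$, we give an explicit series which diverges if and only if the process converges strongly to a common fixed point for every pair satisfying Condition (B). If the dual space has the Kadec-Klee property, or the space satisfies Opial's condition, we prove weak convergence to a common fixed point when $\sum\min\{1-\alpha_n,\alpha_n\beta_n,\alpha_n(1-\beta_n)\}=\infty$ and the variation of the parameters is suitably bounded. For monotone parameters this bound is automatic, and divergence of the last series is also necessary for the conclusion to hold for all pairs.

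*AMS Subject Classification:* 47H09, 47J25

*Keywords and phrases:* Common fixed point; two-step iteration; control sequence; Condition (B); nonexpansive mapping.

## 1. Introduction

Throughout, $E$ is a real uniformly convex Banach space and $C$ is a nonempty closed convex subset of $E$. The mappings $S,T\colon C\to C$ are nonexpansive, that is, they do not increase distances. Their set $F$ of common fixed points is assumed to be nonempty.

The Ishikawa-type process
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n \tag{1.1}$$
was used to approximate points of $F$ by Takahashi and Tamura [16] and by Shahzad and Al-Dubiban [15]. For $S=T$, Agarwal, O'Regan and Sahu [1] replaced the first $x_n$ on the right by $Tx_n$. Two-mapping versions of their process appear in [10] and [11]. We consider
$$\begin{aligned}&x_1\in C,\\ &x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nSy_n,\\ &y_n=(1-\beta_n)x_n+\beta_nTx_n,\end{aligned}\tag{1.2}$$
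with $\alpha_n,\beta_n\in[0,1]$. By Jhade and Saluja [7, Theorems 3.3, 3.5 and 3.7], this sequence converges weakly to a point of $F$ if $E^*$ has the Kadec-Klee property, and strongly if Condition (B) holds as well. It also converges strongly if one of the mappings is semi-compact. All three theorems assume $\alpha_n,\beta_n\in[\varepsilon,1-\varepsilon]$.

For the Mann and Ishikawa processes of a single mapping, such bounds can be replaced by the divergence of a series; see Groetsch [5], Reich [14], and Tan and Xu [17]. Necessary and sufficient series conditions for several related two-step processes are given in [12] and [18], where at least one mapping is a strict contraction. We know of no such criterion for (1.2) with two nonexpansive mappings.

To state ours, put
$$a_n=1-\alpha_n,\qquad b_n=\alpha_n(1-\beta_n),\qquad c_n=\alpha_n\beta_n,\qquad w_n=\min\{b_n,1-b_n\}.$$
Let $n'$ be the least $k>n$ with $b_k\le 1/2$, and let $n'=\infty$ if there is none. Define
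$$m_n=\min\{a_n,b_n,c_n\},\qquad \kappa_n=\min\Big\{a_n,\ c_n,\ \sum_{k=n}^{n'}w_k\Big\}.\tag{1.3}$$
Then $m_n\le\kappa_n$, with equality when $b_n>1/2$. Under the assumptions of [7], $m_n\ge\varepsilon^2$.

**Remark 1.1.** For linear mappings, (1.2) reads $x_{n+1}=(a_nT+b_nS+c_nST)x_n$. We therefore call $a_n,b_n,c_n$ the *weights* of $T,S,ST$. The identity has no weight. In contrast with (1.1), a small $\alpha_n$ does not make the step small.

The aim of this paper is to prove the following.

1. For arbitrary parameters, $\sum\kappa_n=\infty$ is necessary and sufficient for (1.2) to converge strongly to a point of $F$ whenever Condition (B) holds (Theorem 3.7). It is also sufficient in the semi-compact case (Theorem 3.8).
2. If $E^*$ has the Kadec-Klee property or $E$ satisfies Opial's condition, then $\sum m_n=\infty$ and the variation condition (V) below give weak convergence to a point of $F$ (Theorem 3.5).
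3. For monotone parameters, $\sum m_n=\infty$ is necessary and sufficient for this weak convergence to hold for all pairs in all such spaces (Theorem 3.6).

These results contain the three theorems of [7] quoted above. The examples proving necessity are in Hilbert spaces. For weak convergence with non-monotone parameters, and for the semi-compact case, we obtain only sufficient conditions.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and
$$r(x)=\max\{\|x-Sx\|,\|x-Tx\|\}\qquad(x\in C).$$

**Definition 2.1.** A Banach space has the *Kadec-Klee property* if $z_j\rightharpoonup z$ and $\|z_j\|\to\|z\|$ imply $z_j\to z$. It satisfies *Opial's condition* [13] if $z_j\rightharpoonup z\ne y$ implies $\liminf\|z_j-z\|<\liminf\|z_j-y\|$.

**Definition 2.2.** The pair $S,T$ satisfies *Condition (B)* if there is a nondecreasing $f\colon[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $r(x)\ge f(d(x,F))$ for all $x\in C$. (The mapping which attains the maximum may depend on $x$.) A mapping $U\colon C\to C$ is *semi-compact* if every bounded sequence $\{z_j\}$ in $C$ with $z_j-Uz_j\to0$ has a convergent subsequence.

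**Definition 2.3.** The parameters satisfy *Condition (V)* if there are $L\ge0$ and a summable sequence $\varepsilon_n\ge0$ such that
$$h_n:=|\alpha_{n+1}-\alpha_n|+\alpha_n|\beta_{n+1}-\beta_n|\le L(m_n+m_{n+1})+\varepsilon_n .$$

**Remark 2.4.** Condition (V) holds if both sequences have bounded variation, in particular if both are monotone. It also holds for arbitrary $\alpha_n\in[0,1-\varepsilon]$ and $\beta_n\in[\varepsilon,1-\varepsilon]$, since then $m_n\ge\varepsilon\alpha_n$ and $h_n\le2(\alpha_n+\alpha_{n+1})$.

We shall use three lemmas.

**Lemma 2.5.** (Xu [19]) *For every $R>0$ there is a continuous, strictly increasing, convex $g\colon[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
$$\|(1-\lambda)u+\lambda v\|^2\le(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)g(\|u-v\|)$$
*for all $\lambda\in[0,1]$ and all $u,v\in E$ of norm at most $R$.*

**Lemma 2.6.** (Browder [2]) *If $U\colon C\to C$ is nonexpansive, $z_j\in C$, $z_j\rightharpoonup z$ and $z_j-Uz_j\to0$, then $Uz=z$.*

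The last lemma is a version of the tower of Hajian and Kakutani [6]. Null sets are ignored.

**Lemma 2.7.** *Let $N_k$ be positive integers with $N_{k+1}\ge8N_k$, and let $\Lambda$ be the set of finite sums $\sum\epsilon_kN_k$ with $\epsilon_k\in\{-1,0,1\}$. There are a $\sigma$-finite infinite measure space $(\Omega,\nu)$, an ergodic invertible measure-preserving transformation $U$, and a set $G_0$ of measure $1$ with the following properties, where $G_n=U^nG_0$.*

(i) *$G_n\cap G_l=\emptyset$ if $l-n\notin\Lambda$, and $\nu(G_{N_k}\cap G_0)\ge1/2$ for every $k$.*

(ii) *If $X,Y$ are measurable, $\nu(X)>0$ and $Y\cap(X\cup UX)=\emptyset$, then some invertible measure-preserving transformation $V$ equals $U$ on $X$ and the identity on $Y$.*

*Proof.* Let $\vartheta$ be addition of $1$ with carry on $\{0,1\}^{\mathbb N}$, equipped with the fair coin measure. If the first zero of $\omega$ is in position $k$, put
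$$H(\omega)=N_k-\sum_{i<k}N_i=\sum_iN_i\big((\vartheta\omega)_i-\omega_i\big).$$
Let $\Omega=\{(\omega,i):0\le i<H(\omega)\}$, with the product of the coin measure and counting measure. Its measure is at least $\frac67\sum2^{-k}N_k=\infty$. Let $G_0$ be the level $i=0$. Put $U(\omega,i)=(\omega,i+1)$ if $i+1<H(\omega)$, and $U(\omega,i)=(\vartheta\omega,0)$ otherwise. A tower over an ergodic invertible probability-preserving transformation is invertible, measure-preserving, conservative and ergodic [9].

By telescoping, the times at which $(\omega,0)$ returns to $G_0$ are the numbers $\sum_iN_i((\vartheta^s\omega)_i-\omega_i)$, $s\ge1$. They belong to $\Lambda$. If $\omega_k=0$, the choice $s=2^{k-1}$ gives $N_k$. This proves (i).

For (ii), let $V$ be the identity on $Y$ and the first return map of $U$ on $\Omega\setminus Y$. The first return map of a conservative invertible measure-preserving transformation is invertible and measure-preserving [9]. ∎

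## 3. Main results

Let $\{x_n\}$ be given by (1.2). Fix $x^*\in F$ and $R>0$ with $\|x_1-x^*\|\le R$, and take $g$ from Lemma 2.5. We have $x_{n+1}=W_nx_n$, where
$$W_nx=(1-\alpha_n)Tx+\alpha_nS\big((1-\beta_n)x+\beta_nTx\big).$$
Each $W_n$ is nonexpansive and fixes the points of $F$. Hence $\|x_n-p\|$ is nonincreasing for every $p\in F$, and the numbers
$$\Delta_n=\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2\ge0$$
satisfy $\sum\Delta_n\le R^2$. The points $x_n,y_n,Tx_n,Sx_n,STx_n,Sy_n$ all lie within distance $R$ of $x^*$. Since $\|Sy_n-Sx_n\|\le2R\beta_n$ and $\|Sy_n-STx_n\|\le2R(1-\beta_n)$, we get
$$\begin{aligned}\|x_{n+1}-Tx_n\|&\le2R(1-a_n),\\ \|x_{n+1}-Sx_n\|&\le2R(1-b_n),\\ \|x_{n+1}-STx_n\|&\le2R(1-c_n).\end{aligned}\tag{3.1}$$
Write
$$r_n=r(x_n),\quad e_n=\|x_n-Sx_n\|,\quad d_n=\|x_{n+1}-x_n\|,\quad \delta_n=1-\max\{a_n,b_n,c_n\}.$$
Let $D_n$ be one of $T,S,ST$ having the largest weight at step $n$.

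**Lemma 3.1.** *For every $n$:*

(i) $\Delta_n\ge\frac12m_n\,g(r_n/3)$;

(ii) $\Delta_n\ge\frac12\min\{a_n,c_n\}\,g(e_{n+1}/2)$;

(iii) *if $e_n\le r_n/4$, then* $\Delta_n\ge\frac14w_n\,g(r_n/4)$;

(iv) *if $d_n\le r_n/20$, then* $\Delta_n\ge\frac12\delta_n\,g(r_n/10)$.

*Proof.* We omit the index $n$, and put $t=\|x-Tx\|$ and $s=\|Tx-Sy\|$. Two applications of Lemma 2.5 give
$$\begin{aligned}\Delta&\ge\alpha\beta(1-\beta)g(t)+\alpha(1-\alpha)g(s)\\ &\ge\tfrac12\min\{b,c\}\,g(t)+\tfrac12\min\{a,1-a\}\,g(s).\end{aligned}\tag{3.2}$$

(i) Since $\|Sy-Sx\|\le\beta t$, we have $r\le2t+s$. Thus $\max\{t,s\}\ge r/3$, and (3.2) applies.

(ii) We have
$$e_{n+1}\le\|x_{n+1}-Sy\|+\|y-x_{n+1}\|\le(1-\alpha)s+(1-\beta)t+\alpha s=s+(1-\beta)t .$$
By convexity, $\alpha\beta(1-\beta)g(t)\ge c\,g((1-\beta)t)$. Also $\alpha(1-\alpha)\ge\frac12\min\{a,c\}$. Now use the first line of (3.2).

(iii) Here $t=r$. If $c\ge\min\{a,b\}$, then $\min\{b,c\}\ge w/2$, and the first term of (3.2) suffices. Otherwise $\beta<1/2$, so $s\ge t-e-\beta t\ge r/4$. Moreover $a\ge(1-b)/2$ and $1-a\ge b$, so $\min\{a,1-a\}\ge w/2$. The second term then suffices.

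(iv) The identity $x_{n+1}-x=(Tx-x)+\alpha(Sy-Tx)$ gives $|t-\alpha s|\le d$. Hence $r\le2t+s\le3s+2d$, and $s\ge3r/10$. If $\alpha\le1/2$, then $\min\{a,1-a\}=\delta$ and we are done. If $\alpha>1/2$, then $t\ge s/2-d\ge r/10$, and
$$\min\{b,c\}+\min\{a,1-a\}=1-\max\{b,c\}\ge\delta .\qquad∎$$

Define
$$K_N=\sum_{n=1}^N\min\Big\{a_n,\ c_n,\ \sum_{k=n}^{\min\{n',N\}}w_k\Big\}.$$
By monotone convergence, $K_N$ increases to $\sum\kappa_n$.

**Lemma 3.2.** *If $r_n\ge\eta>0$ for all $n\le N$, then*
$$K_N\le\frac{136R^3}{\eta\,g(\eta/16)} .$$
*Consequently, $\sum\kappa_n=\infty$ implies $\liminf r_n=0$.*

*Proof.* Note that $\eta\le2R$. Put $\gamma=g(\eta/16)$, $\theta=\eta/(32R)<1$ and $M=\{n\le N:b_n\le1/2\}$. For $n\in M$ let
$$I_n=\{k:n<k\le\min\{n',N\}\},\qquad u_n=\min\{a_n,c_n\},\qquad v_n=\sum_{k\in I_n}w_k .$$
The sets $I_n$ are pairwise disjoint. The $n$-th term of $K_N$ is $m_n$ if $n\notin M$. If $n\in M$, it is $\min\{u_n,b_n+v_n\}\le m_n+\min\{u_n,v_n\}$. By Lemma 3.1(i),
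$$K_N\le\frac{2R^2}{\gamma}+\sum_{n\in M}\min\{u_n,v_n\}.$$
If $e_{n+1}>\eta/8$, then $u_n\le2\Delta_n/\gamma$ by Lemma 3.1(ii). Such indices contribute at most $2R^2/\gamma$ to the last sum.

Now let $n\in M$ and $e_{n+1}\le\eta/8$. The function $x\mapsto\|x-Sx\|$ is $2$-Lipschitz, and its value at $Sx_i$ is at most $e_i$. So (3.1) gives
$$e_{i+1}\le e_i+4R(1-b_i)=e_i+4Rw_i\qquad(n<i<n').$$
Let $J_n$ be the set of $k\in I_n$ with $\sum_{n<i<k}w_i\le\theta$. For $k\in J_n$ we get $e_k\le\eta/8+4R\theta=\eta/4\le r_k/4$. Thus $w_k\le4\Delta_k/\gamma$ by Lemma 3.1(iii). Either $J_n=I_n$ or $\sum_{k\in J_n}w_k>\theta$. In both cases
$$\theta\min\{u_n,v_n\}\le\sum_{k\in J_n}w_k\le\frac4\gamma\sum_{k\in I_n}\Delta_k .$$
These indices therefore contribute at most $4R^2/(\theta\gamma)$. Altogether,
$$K_N\le\frac{4R^2}{\gamma}+\frac{128R^3}{\eta\gamma}\le\frac{136R^3}{\eta\gamma}.$$

If $\sum\kappa_n=\infty$, it follows that $\inf r_n=0$. Since the sequence is constant once it meets $F$, this means $\liminf r_n=0$. ∎

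The next lemma adapts arguments of Opial [13] and Reich [14], and the use of the Kadec-Klee property in [4] and [8]. The point $q$ is not assumed to lie in $F$.

**Lemma 3.3.** *Suppose that $E^*$ has the Kadec-Klee property or $E$ satisfies Opial's condition. Let $n_j\le l_j$, $n_j\to\infty$, $x_{n_j}\rightharpoonup q$ and $x_{l_j}\rightharpoonup p\in F$. Suppose there are nonexpansive $\Phi_j\colon C\to C$ which fix $p$ and $q$ and satisfy $\Phi_jx_{n_j}-x_{l_j}\to0$. Then $p=q$.*

*Proof.* Assume $p\ne q$, and let $\rho=\lim\|x_n-p\|$. Opial's condition would give
$$\rho<\liminf\|x_{l_j}-q\|\le\liminf\|x_{n_j}-q\|<\rho .$$
So suppose that $E^*$ has the Kadec-Klee property. Fix $t\in(0,1)$ and put
$$z_j=tx_{n_j}+(1-t)p,\qquad u_j=\frac{\Phi_jz_j-p}{t},\qquad v_j=\frac{\Phi_jx_{n_j}-\Phi_jz_j}{1-t}.$$
Then $\|u_j\|,\|v_j\|\le\|x_{n_j}-p\|$, while the norm of $tu_j+(1-t)v_j=\Phi_jx_{n_j}-p$ tends to $\rho$. By Lemma 2.5, $u_j-v_j\to0$. Hence $u_j-(x_{l_j}-p)\to0$, and so $\Phi_jz_j\rightharpoonup p$. Therefore
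$$\|p-q\|\le\liminf\|\Phi_jz_j-q\|\le\liminf\|p-q+t(x_{n_j}-p)\|.$$

Taking $t=1/k$, we can select a subsequence $\{\xi_k\}_{k\ge2}$ of $\{x_{n_j}-p\}$ and functionals $\varphi_k$ of norm one with
$$\varphi_k(p-q+\xi_k/k)\ge\|p-q\|-k^{-2}.$$
Then $\varphi_k(p-q)\to\|p-q\|$ and $\varphi_k(\xi_k)\ge-1/k$. Along a subsequence, $\varphi_k\rightharpoonup\varphi$. Since $\varphi(p-q)=\|p-q\|$, we have $\|\varphi\|=1$, and so $\varphi_k\to\varphi$ in norm. As $\xi_k\rightharpoonup q-p$, this gives $\varphi_k(\xi_k)\to-\|p-q\|<0$, a contradiction. ∎

The following argument does not require $r_n\to0$. It follows the orbit up to a change of mapping, a device familiar from unrestricted products (see, e.g., [3]).

**Lemma 3.4.** *Suppose that $E^*$ has the Kadec-Klee property or $E$ satisfies Opial's condition. If $\sum\delta_n=\infty$ and $d_n\to0$, then $\{x_n\}$ converges weakly to a point of $F$.*

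*Proof.* By Lemma 3.1(iv),
$$\sum_{n:\ r_n\ge\eta}\delta_n<\infty\qquad\text{for every }\eta>0.\tag{3.3}$$
Thus $\liminf r_n=0$, and by Lemma 2.6 there is a weak cluster point $p\in F$. Lemma 3.3 with $\Phi_j=W_{l_j-1}\cdots W_{n_j}$ shows that no other weak cluster point lies in $F$. It remains to exclude weak cluster points outside $F$.

By (3.1), $\|x_{n+1}-D_nx_n\|\le2R\delta_n$, and hence
$$\|x_n-D_nx_n\|\le d_n+2R\delta_n,\qquad \|x_{n+1}-D_nx_{n+1}\|\le d_n+2R\delta_n.\tag{3.4}$$
Regard $T,S,ST$ as three distinct symbols, and let $\Gamma(q)$ be the set of those which fix $q$. If $\Gamma(q)$ contains $T$ and another symbol, then $q\in F$.

*Claim. If $q\notin F$ is a weak cluster point, there is a weak cluster point $q_1\notin F$ such that $\Gamma(q_1)$ meets both $\Gamma(q)$ and its complement.*

By (3.3), choose $n_j\to\infty$ such that $x_{n_j}\rightharpoonup q$ and
$$\sum_{n\ge n_j,\ r_n\ge1/j}\delta_n\le1/j .$$
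Let $l_j$ be the least $n\ge n_j$ for which $r_n<1/j$ or $D_n\notin\Gamma(q)$. The mapping $\Phi_j=D_{l_j-1}\cdots D_{n_j}$ (the identity if $l_j=n_j$) fixes $p$ and $q$. Moreover,
$$\|\Phi_jx_{n_j}-x_{l_j}\|\le2R\sum_{n_j\le n<l_j}\delta_n\le2R/j .$$
Restrict $j$ to an infinite set along which $x_{l_j}\rightharpoonup q_1$. If $q_1\in F$, then $q_1=p$, and Lemma 3.3 gives $q=p$. Hence $q_1\notin F$.

By Lemma 2.6, $r_{l_j}\ge1/j$ for all large $j$. For these $j$ we have $D_{l_j}\notin\Gamma(q)$, and $\delta_n\le1/j$ for $n_j\le n\le l_j$. We may assume that $D_{n_j}$ does not depend on $j$. By (3.4) and Lemma 2.6 it fixes $q$, so $l_j>n_j$. We may then assume that $D_{l_j-1}\in\Gamma(q)$ and $D_{l_j}\notin\Gamma(q)$ do not depend on $j$ either. By (3.4) and Lemma 2.6, both fix $q_1$. This proves the claim.

The point $q_1\notin F$ is fixed by at least two symbols, so $\Gamma(q_1)=\{S,ST\}$. Applying the claim to $q_1$ gives a point outside $F$ fixed by $T$ and by another symbol. This is impossible. ∎

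**Theorem 3.5.** *Suppose that $E^*$ has the Kadec-Klee property or $E$ satisfies Opial's condition. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy Condition (V) and $\sum m_n=\infty$. Then, for every $x_1\in C$, the sequence (1.2) converges weakly to a common fixed point of $S$ and $T$.*

*Proof.* Since $\delta_n\ge m_n$, it suffices by Lemma 3.4 to prove $d_n\to0$. We have
$$W_{n+1}x_{n+1}-W_nx_{n+1}=(\alpha_{n+1}-\alpha_n)(Sy_{n+1}-Tx_{n+1})+\alpha_n(Sy_{n+1}-S\tilde y),$$
where $\tilde y=(1-\beta_n)x_{n+1}+\beta_nTx_{n+1}$. Hence $d_{n+1}\le d_n+2Rh_n$. Also
$$d_n\le(a_n+c_n)\|x_n-Tx_n\|+\alpha_ne_n\le2r_n,\qquad r_{n+1}\le r_n+2d_n\le5r_n .$$

Fix $\eta>0$. By Lemma 3.1(i), $\sum_{r_i\ge\eta}m_i<\infty$, so $r_k<\eta$ for infinitely many $k$. For large $n$, let $k=k(n)$ be the largest such index below $n$. Then $k(n)\to\infty$. If $r_n<\eta$, then $d_n\le2\eta$. Otherwise $r_i\ge\eta$ for $k<i\le n$, and
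$$d_n\le d_{k+1}+2R\sum_{k<i<n}h_i\le10\eta+4RL\sum_{i>k,\ r_i\ge\eta}m_i+2R\sum_{i>k}\varepsilon_i .$$
Thus $\limsup d_n\le10\eta$ for every $\eta>0$. ∎

**Theorem 3.6.** *For monotone sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, the following are equivalent.*

(a) $\sum\min\{1-\alpha_n,\ \alpha_n\beta_n,\ \alpha_n(1-\beta_n)\}=\infty$.

(b) *The sequence (1.2) converges weakly to a point of $F$ for all $E,C,S,T,x_1$ such that $E^*$ has the Kadec-Klee property or $E$ satisfies Opial's condition.*

(c) *The sequence (1.2) converges weakly to a point of $F$ for every $x_1$ whenever $S,T$ are orthogonal operators on a real Hilbert space.*

*Proof.* Theorem 3.5 and Remark 2.4 give (a)⇒(b), and (b)⇒(c) is clear. Assume $\sum m_n<\infty$. We construct orthogonal operators with $F=\{0\}$ for which $\{x_n\}$ is not weakly null.

*Step 1: reduction.* Let $J$ be the rotation of the plane through a right angle. Take $(T,S)=(I,J)$ if $\sum a_n<\infty$, $(T,S)=(J,I)$ if $\sum b_n<\infty$, and $(T,S)=(J,J)$ if $\sum c_n<\infty$. If $\lambda_n$ is the summable weight, then
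$$\|x_{n+1}\|^2=(1-2\lambda_n(1-\lambda_n))\|x_n\|^2 .$$
So $\inf\|x_n\|>0$ when $x_1\neq0$.

We may therefore assume that all three series diverge. Since $\{\beta_n\}$ is monotone, eventually $b_n\le c_n$ or eventually $c_n\le b_n$. Hence $\sum\min\{b_n,c_n\}=\infty$. As $m_n\ge a_n\min\{b_n,c_n\}$, the monotone sequence $\{a_n\}$ tends to $0$. The limit $\beta=\lim\beta_n$ must be $0$ or $1$, since otherwise $m_n=a_n$ eventually.

Put $z_n=|\beta_n-\beta|$. For large $n$, $\min\{b_n,c_n\}=\alpha_nz_n\ge z_n/2$. Thus $\{a_n\}$ and $\{z_n\}$ are nonincreasing and not summable, whereas $\mu_n=\min\{a_n,z_n\}$ is summable. By Cauchy condensation, $\sum2^j\mu_{2^j}<\infty$.

*Step 2: two separated sets of times.* Say that the block $[2^j,2^{j+1})$ is of the first kind if $a_{2^j}>z_{2^j}$, and of the second kind otherwise. On a block of the first kind $z_n\le\mu_{2^j}$, and on a block of the second kind $a_n\le\mu_{2^j}$. So both kinds occur infinitely often.

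Call $j\ge1$ a *switch* if blocks $j-1$ and $j$ are of different kinds. In that case $a_n,z_n\le\mu_{2^{j-1}}$ for all $n\ge2^j$. Let $Z$ be the union of the intervals $[2^j,2^{j+3})$ over all switches. Let $P$ and $Q$ be the sets of positive integers outside $Z$ which lie in blocks of the first and second kind, respectively. The preceding bounds give
$$\sum_{n\notin P}a_n+\sum_{n\notin Q}z_n<\infty.\tag{3.5}$$
In particular, $P$ and $Q$ are infinite.

Choose switches $j_k$ with $j_{k+1}\ge j_k+3$, put $N_k=2^{j_k+1}$, and let $\Lambda$ be as in Lemma 2.7. Each positive element of $\Lambda$ lies in some interval $(\frac67N_k,\frac87N_k)$.

Let $n<l$, with one of these integers in $P$ and the other in $Q$. There is a switch $j$ with $n<2^j\le l$. Since $l\notin Z$, we get $l>8n$. Hence the three numbers $l-n$ and $l-n\pm1$ lie in $(\frac34l,l]$. If one of them were in $\Lambda$, then $\frac67N_k<l<2N_k$ for some $k$, which would put $l$ in $Z$. So none of them is in $\Lambda$.

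*Step 3: the operators.* Take $\Omega,U,G_n$ from Lemma 2.7, and set $X=\bigcup_{n\in P}G_n$ and $Y=\bigcup_{n\in Q}G_n$. By Step 2, $Y$ is disjoint from $X\cup UX$. Let $V$ be given by Lemma 2.7(ii). Write $U,V$ also for the orthogonal operators $\psi\mapsto\psi\circ U^{-1}$ and $\psi\mapsto\psi\circ V^{-1}$ on $L^2(\Omega)$. These operators and their inverses preserve positivity. Put
$$T=V,\qquad S=\begin{cases}U&\text{if }\beta=0,\\ UV^{-1}&\text{if }\beta=1.\end{cases}$$
A common fixed point is $U$-invariant. Since $U$ is ergodic and the measure is infinite, $F=\{0\}$.

One of $S,ST$ equals $U$, and so sends $1_{G_n}$ to $1_{G_{n+1}}$ for every $n$. The other has weight $\alpha_nz_n$, and does the same when $n\in Q$. The operator $T$ does the same when $n\in P$. Therefore
$$W_n1_{G_n}\ge(1-\lambda_n)1_{G_{n+1}},\qquad\text{where }\lambda_n=a_n1_{\{n\notin P\}}+z_n1_{\{n\notin Q\}} .$$
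By (3.5), $\sum\lambda_n<\infty$. Choose $n_0\ge2$ with $\lambda_n\le1/2$ for $n\ge n_0$, and let
$$x_1=(D_{n_0-1}\cdots D_1)^{-1}1_{G_{n_0}} .$$
Since $W_n\psi\ge\frac13D_n\psi$ for $\psi\ge0$, we obtain $x_n\ge\gamma1_{G_n}$ for all $n\ge n_0$, where $\gamma=3^{1-n_0}\prod_{n\ge n_0}(1-\lambda_n)>0$. Thus $\langle x_{N_k},1_{G_0}\rangle\ge\gamma/2$ for all large $k$, and (c) fails. ∎

For strong convergence, no regularity of the parameters is needed.

**Theorem 3.7.** *For arbitrary sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, the following are equivalent.*

(a) $\sum\kappa_n=\infty$.

(b) *$\liminf r(x_n)=0$ for all $E,C,S,T,x_1$.*

(c) *The sequence (1.2) converges strongly to a point of $F$ for all $E,C,S,T,x_1$ such that $S,T$ satisfy Condition (B).*

*Moreover, if Condition (B) holds with the function $f$ and $\varepsilon>0$, then*
$$K_N>\frac{136R^3}{f(\varepsilon)\,g(f(\varepsilon)/16)}\quad\text{implies}\quad d(x_N,F)<\varepsilon .$$

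*Proof.* Lemma 3.2 gives (a)⇒(b). Applied with $\eta=f(\varepsilon)$, it also gives the last assertion, because $d(x_n,F)$ is nonincreasing.

If (b) and Condition (B) hold, then $d(x_n,F)\to0$. Since $\|x_k-x_n\|\le2d(x_n,F)$ for $k\ge n$, the sequence converges to a point of the closed set $F$. This proves (b)⇒(c).

Now assume $\sum\kappa_n<\infty$. We show that (c) fails in $\ell^2$.

*Step 1: a path in the integers.* Call $n$ *open* if $\kappa_n<\min\{a_n,c_n\}$. In that case $b_n\le1/2$ and $\kappa_n=\sum_{k=n}^{n'}w_k$. Call $k$ *covered* if $n<k\le n'$ for some open $n$. Every index falls under exactly one row of the following table. Put $i_1=1$, and define $i_{n+1}$ and $\lambda_n$ as shown. The last column is explained below.

| Row | Index $n$ | $i_{n+1}-i_n$ | $\lambda_n$ | Maps |
|---|---|---|---|---|
| 1 | open | 1 | $b_n$ | $\tau,\ \sigma\tau$ |
| 2 | covered, $b_n>1/2$ | 0 | $a_n+c_n$ | $\sigma$ |
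| 3 | covered, not open, $b_n\le1/2$, $a_n\ge c_n$ | 1 | $b_n+c_n$ | $\tau$ |
| 4 | covered, not open, $b_n\le1/2$, $a_n<c_n$ | 2 | $a_n+b_n$ | $\sigma\tau$ |
| 5 | neither covered nor open, $a_n\ge c_n$ | 1 | $c_n$ | $\tau,\ \sigma$ |
| 6 | neither covered nor open, $a_n<c_n$ | 1 | $a_n$ | $\sigma,\ \sigma\tau$ |

In every row $\lambda_n\le3/4$. Also $\lambda_n\le\kappa_n+w_n$ if $n$ is covered, and $\lambda_n\le\kappa_n$ otherwise. The sum of $w_n$ over the covered indices is at most $\sum\kappa_n$. Hence $\sum\lambda_n<\infty$, and
$$\prod_{n\ge1}(1-\lambda_n)>0.\tag{3.6}$$

Let $A=\{i_n:n\text{ is in row 6}\}$ and $B=\{i_n:n\text{ is covered}\}$. The equality $i_{n+1}=i_n$ occurs only in row 2, where both $n$ and $n+1$ are covered. Consequently $i_n\in B$ exactly when $n$ is covered, and $i_n\in A$ exactly when $n$ is in row 6. In particular $A\cap B=\emptyset$. Define $\tau,\sigma\colon\mathbb N\to\mathbb N$ by
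$$\tau(i)=\begin{cases}i,&i\in A,\\ i+1,&i\notin A,\end{cases}\qquad \sigma(i)=\begin{cases}i,&i\in B,\\ i+1,&i\notin B.\end{cases}$$
Each map listed in the last column sends $i_n$ to $i_{n+1}$. In row 1 this uses the fact that $n+1$ is covered. In row 4 it uses the fact that the skipped integer $i_n+1$ is not in $B$. The other rows are immediate.

*Step 2: the mappings.* Let
$$C=\Big\{x\in\ell^2:\ x\ge0,\ \sum_ix(i)\le1\Big\},$$
which is closed, bounded and convex. With $\max\emptyset=0$, define
$$(Tx)(k)=\max\{x(i):\tau(i)=k\},\qquad (Sx)(k)=\max\{x(i):\sigma(i)=k\}.$$
Both mappings send $C$ into $C$ and fix $0$. They are nonexpansive, because
$$|(Tx)(k)-(Ty)(k)|^2\le\sum_{\tau(i)=k}|x(i)-y(i)|^2,$$
and similarly for $S$.

Since $A\cap B=\emptyset$, each $i$ is sent to $i+1$ by $\tau$ or by $\sigma$. Hence $x(i+1)\ge x(i)-r(x)$ for all $i$ and all $x\in C$. Let $x\ne0$ and $s=\max_ix(i)$. Then
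$$1\ge\sum_{j\ge0}\max\{s-jr(x),0\}.$$
This forces $r(x)>0$, and comparison with an integral gives $1\ge s^2/(2r(x))$. As $\|x\|^2\le s$, we get $r(x)\ge\|x\|^4/2$. So $F=\{0\}$, and Condition (B) holds with $f(t)=t^4/2$.

*Step 3: the orbit.* Let $x_1$ be the first unit vector, and put $\xi_n=x_n(i_n)$. Then
$$(Tx_n)(\tau(i_n))\ge\xi_n,\qquad y_n(i_n)\ge(1-\beta_n)\xi_n,\qquad y_n(\tau(i_n))\ge\beta_n\xi_n .$$
Row 6 is the only row listing both $\sigma$ and $\sigma\tau$. There $\tau(i_n)=i_n$, so $y_n(i_n)\ge\xi_n$. Finally, $(Sy_n)(\sigma(i))\ge y_n(i)$ for every $i$. In each row it follows that $\xi_{n+1}$ is at least $\xi_n$ times the total weight of the listed maps, where $\tau,\sigma,\sigma\tau$ have weights $a_n,b_n,c_n$. That is,
$$\xi_{n+1}\ge(1-\lambda_n)\xi_n .$$
By (3.6), $\inf\|x_n\|>0$. Thus $\{x_n\}$ does not converge to the only common fixed point. ∎

**Theorem 3.8.** *Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy $\sum\kappa_n=\infty$. If $S$ or $T$ is semi-compact, then for every $x_1\in C$ the sequence (1.2) converges strongly to a common fixed point of $S$ and $T$.*

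*Proof.* By Lemma 3.2, $r(x_{n_j})\to0$ along a subsequence. By semi-compactness, a further subsequence converges to some $p\in C$. Then $r(p)=0$, so $p\in F$. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$. ∎

**Remark 3.9.** 1. For monotone parameters, the conditions $\sum\kappa_n=\infty$ and $\sum m_n=\infty$ coincide. Indeed, if $\lim b_n>0$, use $b_n\kappa_n\le m_n\le\kappa_n$. If $b_n\to0$, then eventually $n'=n+1$ and $\kappa_n\le2m_n+|b_{n+1}-b_n|$, and $\{b_n\}$ has bounded variation.

For example, let $s,t>0$ and $\beta_n=n^{-t}$. With $\alpha_n=n^{-s}$, the statements in Theorems 3.6 and 3.7 hold exactly when $s+t\le1$. With $\alpha_n=1-n^{-s}$, they hold exactly when $\max\{s,t\}\le1$.

2. In general the order of the steps matters. If $(\alpha_n,\beta_n)$ runs periodically through $(\frac12,1),(\frac12,0),(0,0)$, then $\sum\kappa_n=\infty$, although $m_n=0$ for every $n$. If the last two pairs are interchanged, then $\kappa_n=0$ for every $n$. So no condition of the form $\sum\phi(\alpha_n,\beta_n)=\infty$ with $\phi\ge0$ can replace (a) in Theorem 3.7.
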